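# The best backward proposal for lifted MCMC: a sharp $d^{1/4}$ scaling for the MALA-cIT kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted Metropolis–Hastings (MH) sampler uses two proposals, one for each value of a direction variable. In the MALA-cIT kernel of Thin et al. (2020), the forward proposal is that of the Metropolis adjusted Langevin algorithm (MALA). The backward proposal is a conditional invertible transform (cIT), which may be chosen or learned freely. We ask which choice is best and how much it gains. For any target, the smallest possible rejection rate is the total variation distance between the target and its image under the forward proposal. For product targets in dimension $d$, an explicit cIT with two blocks decorrelates in order $d^{1/4}$ iterations, against $d^{1/3}$ for MALA. No backward proposal has a better exponent, and we determine the sharp constant. The optimal acceptance rate is $0.651$. With two incommensurable step sizes the scaling limit is a Langevin diffusion, whereas with a single step size it is not Markovian.

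## 1 Introduction

The cost of Markov chain Monte Carlo (MCMC) for a density $\pi_0$ on $\mathbb R^d$ grows with $d$, because the step size has to shrink for proposals to be accepted. The usual benchmark for this effect is a product target $\pi_0=\mu^{\otimes d}$ with $\mu\propto e^{-U}$. MALA proposes

$$y=x+\gamma\nabla\log\pi_0(x)+\sqrt{2\gamma}\,p,\qquad p\sim \mathcal N(0,I_d).\tag{1}$$

In each coordinate this is an Euler step for the stationary Langevin diffusion

$$\mathrm dZ_t=-U'(Z_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad Z_0\sim\mu .\tag{2}$$

**Theorem 1** (Roberts & Rosenthal, 1998). *Assume that $U$ is $\mathrm C^8$ with derivatives of polynomial growth, that $U'$ is Lipschitz, and that $\mu$ has moments of all orders. If $\gamma=\ell d^{-1/3}$, then a coordinate of stationary MALA, sped up by $d^{1/3}$, converges in law to $(Z_{c(\ell)t})_{t\ge0}$. The constant $c(\ell)$ is largest when the limiting acceptance rate is $0.574$.*

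Lifted samplers (Diaconis et al., 2000; Turitsyn et al., 2011; Ma et al., 2016) allow the move that undoes (1) to come from a different kernel. Thin et al. (2020, Example 9) generate it with a cIT, that is, a composition of affine couplings conditioned on the current state (Dinh et al., 2017; Ardizzone et al., 2019). They prove that the chain converges whatever the transform. This raises a question that does not seem to have been studied: *which backward proposal is best, and does it improve on the exponent $1/3$?*

**Contribution #1: the optimal backward proposal and a speed limit.** The Bayes reversal of the forward proposal maximizes the acceptance rate. Rejections then pay only for the failure of invariance, which is of higher order in $\gamma$ than the failure of detailed balance. This permits $\gamma\asymp d^{-1/4}$, for product targets and for targets with summable interactions. A bound on the acceptance rate does not by itself limit a nonreversible chain, which might move ballistically. Our main result, Theorem 6, rules this out. It describes the possible scaling limits for *all* backward proposals and bounds every autocovariance of a typical coordinate from below, with a sharp constant.

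**Contribution #2: an optimal transform.** The Bayes reversal is usually intractable. For product targets we construct a cIT with two blocks that is asymptotically equivalent to it and costs $O(d)$ operations (Theorem 7). A single affine coupling does not suffice.

**Contribution #3: a non-Markovian scaling limit.** An optimal sampler nearly conserves one statistic of the state, modulo a lattice. This hidden phase makes the speed of the limit random, so the mean squared jump does not determine the autocorrelations. Choosing at random between two step sizes removes the effect (Theorem 9).

**Related work.** Nonreversible versions of MALA were proposed by Ma et al. (2016) and Poncet (2017). Ottobre et al. (2017) obtained scaling limits for MALA with an irreversible drift on Gaussian targets, where the cost remains $d^{1/3}$ in the diffusive regime. Andrieu & Livingstone (2021) and Gagnon & Maire (2024) compare a lifted sampler with reversible counterparts, for given proposals. Exponents below $1/4$ are available if (1) is replaced by a higher-order scheme (Durmus et al., 2017; Dobson et al., 2026). Those results analyse specified coordinatewise proposals. Here (1) is kept, and we optimize over all backward kernels, with no smoothness or product structure imposed on them.

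All chains are started in stationarity. Standard facts are collected in Appendix A, and the proofs are in Appendices B and C.

## 2 Lifted kernels and the optimal backward proposal

Let $\pi_0$ be a positive density on $\mathbb R^d$. Let $Q_1,Q_{-1}$ be Markov kernels with densities $q_1>0$ and $q_{-1}$, and let $\rho\in[0,1]$. We use the lifted sampler in the form implemented by Thin et al. (2020, Appendix D.3). From $(X_k,V_k)\in\mathbb R^d\times\{-1,1\}$:

1. Set $W_k=V_k$ with probability $\rho$, and $W_k=-V_k$ otherwise.
2. Draw $Y\sim Q_{W_k}(X_k,\cdot)$.
3. With probability
$$1\wedge\frac{\pi_0(Y)\,q_{-W_k}(Y,X_k)}{\pi_0(X_k)\,q_{W_k}(X_k,Y)},$$
set $(X_{k+1},V_{k+1})=(Y,W_k)$. Otherwise set $(X_{k+1},V_{k+1})=(X_k,-W_k)$.

The product $\pi$ of $\pi_0$ and the uniform law on $\{-1,1\}$ is invariant. We record the type of each move by setting $\epsilon_{k+1}=W_k$ after an acceptance and $\epsilon_{k+1}=0$ after a rejection. Define

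$$\Gamma(x,y)=\min\{\pi_0(x)q_1(x,y),\ \pi_0(y)q_{-1}(y,x)\}.$$

Accepted forward and backward moves have the sub-Markovian kernels

$$T_1(x,\mathrm dy)=\frac{\Gamma(x,y)}{\pi_0(x)}\,\mathrm dy,\qquad T_{-1}(y,\mathrm dx)=\frac{\Gamma(x,y)}{\pi_0(y)}\,\mathrm dx .$$

The acceptance rate is $\bar\alpha=\iint\Gamma$.

### 2.1 The optimal acceptance rate

Define the ratio $r$ and the *Bayes reversal* $Q^\star$ of $Q_1$ by

$$r(y)=\frac{\pi_0Q_1(y)}{\pi_0(y)},\qquad q^\star(y,x)=\frac{\pi_0(x)q_1(x,y)}{\pi_0Q_1(y)} .$$

A star marks quantities associated with the choice $Q_{-1}=Q^\star$. The error of any other choice is measured by

$$\eta(Q_{-1})=\int\pi_0(\mathrm dy)\,d_{\rm TV}\bigl(Q_{-1}(y,\cdot),Q^\star(y,\cdot)\bigr).$$

**Proposition 2.** *For every $Q_{-1}$,*

$$\bar\alpha\le\bar\alpha^\star=1-d_{\rm TV}(\pi_0Q_1,\pi_0),\qquad \iint|\Gamma-\Gamma^\star|\le2\eta(Q_{-1}).$$

*If $Q_{-1}=Q^\star$, a forward move to $y$ is accepted with probability $1\wedge r(y)^{-1}$, and a backward move from $y$ with probability $1\wedge r(y)$.*

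The kernel $Q^\star$ is familiar as the variance-minimizing backward kernel of sequential Monte Carlo samplers (Del Moral et al., 2006). For ordinary MH, the rejection rate is instead the distance between $\pi_0(\mathrm dx)Q_1(x,\mathrm dy)$ and its transpose; see for example Neklyudov et al. (2018).

### 2.2 Product targets with an arbitrary backward proposal

Suppose that $\pi_0=\mu^{\otimes d}$ and that the forward proposal at iteration $k$ is $K_k^{\otimes d}$. Its Bayes reversal is $(K_k^\star)^{\otimes d}$. The backward proposal and $\rho$ are arbitrary, and may also depend on $k$.

For $e\in\{-1,0,1\}^n$, let $R_e$ be the law of the real-valued Markov chain started from $\mu$ whose $k$-th transition is $K_k$, $K_k^\star$ or the identity, according as $e_k=1$, $-1$ or $0$. Write $X_{k,i}$ for the $i$-th coordinate of $X_k$.

**Theorem 3.** *For all $n$ and $d$,*

$$\frac1d\sum_{i=1}^d\mathbb E\Bigl[\mathrm{KL}\bigl(\mathrm{Law}(X_{0,i},\dots,X_{n,i}\mid\epsilon_{1:n})\,\big\|\,R_{\epsilon_{1:n}}\bigr)\Bigr]\le\frac{3n}{2d}.$$

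Thus, during $o(d)$ iterations, the backward proposal affects a typical coordinate only through the sequence of move types. Whatever has been learned, an accepted backward move acts on that coordinate like the Bayes reversal.

## 3 Application to the MALA-cIT kernel

From now on $Q_1$ is the Langevin proposal (1). Except in Proposition 5, we make the following assumption, which does not require convexity.

**H1.** *$\pi_0=\mu^{\otimes d}$ with $\mu\propto e^{-U}$ and $U\in\mathrm C^5(\mathbb R)$. The function $U''$ is bounded, $U^{(5)}$ has polynomial growth, and $\mu$ has moments of all orders.*

### 3.1 Step size and speed limit

Write $U_j=U^{(j)}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $\|\cdot\|$ the norm of $L^2(\mu)$, set

$$g=\frac{(\mu U_2)''}{2\mu}=\frac{U_4-U_2^2-2U_1U_3+U_1^2U_2}{2},\qquad \sigma=\ell^2\|g\|,\qquad h(\ell)=2\ell\,\Phi(-\sigma/2).$$

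We have $\|g\|>0$. Otherwise $\mu U_2$ would be affine and integrable, hence zero, and $e^{-U}$ would not be integrable.

The function $h$ is strictly log-concave. Its maximum $h^\star\approx0.619\,\|g\|^{-1/2}$ is attained at a unique $\ell^\star$, where $\sigma\approx0.904$ and $2\Phi(-\sigma/2)\approx0.651$. The same maximization arises for Hamiltonian Monte Carlo (Beskos et al., 2013).

**Proposition 4.** *Assume H1. If $\gamma d^{1/4}\to\ell\in[0,\infty)$, then $\bar\alpha^\star\to2\Phi(-\sigma/2)$. Moreover, there is $c>0$ such that $\bar\alpha^\star\le\exp\{-cd(\gamma\wedge1)^4\}$ for all $d$ and all $\gamma>0$.*

The gain in step size is not particular to product targets.

**Proposition 5.** *Let $\pi_0\propto e^{-\mathcal U}$ with $\mathcal U\in\mathrm C^4(\mathbb R^d)$. Assume that*

$$\sum_{j_2,\dots,j_k}|\partial_i\partial_{j_2}\cdots\partial_{j_k}\mathcal U(x)|\le L\qquad\text{for all }x,\ i\text{ and }k\in\{2,3,4\}.$$

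*Then $\bar\alpha^\star\ge1-C_L\gamma^2\sqrt d$ for $\gamma\le1/(2L)$, where $C_L$ depends only on $L$.*

We return to H1. A *tuning* specifies a step size $\gamma_k>0$, a parameter $\rho_k\in[0,1]$ and a backward proposal for every iteration $k$. It may be deterministic, or drawn in advance independently of everything else. Let $I$ be an independent uniform index in $\{1,\dots,d\}$, and set

$$X^d_t=X_{\lfloor td^{1/4}\rfloor,I},\qquad A^d_t=\sum_{k\le td^{1/4}}\gamma_k|\epsilon_k| .\tag{3}$$

**Theorem 6** (Speed limit). *Assume H1, and choose any tuning in each dimension. Then $(X^d,A^d)$ is tight in the Skorokhod space. Every limit point has the form $(Z_{A_t},A_t)_{t\ge0}$, where $Z$ solves (2), $A$ is continuous, nondecreasing and independent of $Z$, and $\mathbb E A_t\le h^\star t$. Consequently, for all $f\in L^2(\mu)$ and $t\ge0$,*

$$\liminf_{d\to\infty}\ \mathrm{Cov}\bigl(f(X^d_0),f(X^d_t)\bigr)\ \ge\ \mathrm{Cov}\bigl(f(Z_0),f(Z_{h^\star t})\bigr).\tag{4}$$

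### 3.2 An optimal conditional invertible transform

A cIT splits a standard Gaussian vector into two parts. An *affine coupling* multiplies one part coordinatewise by positive factors and adds a shift. The factors and the shift may depend on the other part and on the current state $y$. A *block* applies one coupling to each part in turn.

Put $\delta=\sqrt{2\gamma}$. With the derivatives of $U$ evaluated at $y\in\mathbb R$, define

$$\psi_y(z)=\delta^3\Bigl\{\frac{U_3}{12}z^3-\frac{U_1U_2}{4}z\Bigr\}+\delta^4\Bigl\{\frac{U_4}{24}(z^4-3)-\frac{U_2^2+2U_1U_3}{8}(z^2-1)\Bigr\}.$$

Group the coordinates in pairs. If $d$ is odd, use (1) for the remaining one. For a pair $(y_1,y_2)$, consider three orthonormal coordinate systems on $\mathbb R^2$:

$$(\xi_1,\zeta_1)=(z_1,z_2),\qquad(\xi_2,\zeta_2)=\tfrac1{\sqrt2}(z_2-z_1,\ z_1+z_2),\qquad(\xi_3,\zeta_3)=(z_2,z_1).$$

We show in Appendix C.5 that there are polynomials $\mathsf m_j,\mathsf s_j$ such that

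$$\psi_{y_1}(z_1)+\psi_{y_2}(z_2)=\sum_{j=1}^3\bigl\{\xi_j\,\mathsf m_j(\zeta_j)+(\xi_j^2-1)\,\mathsf s_j(\zeta_j)\bigr\}.\tag{5}$$

Their coefficients are fixed linear functions of the coefficients on the left. Let $\mathsf C_j$ be the map of $\mathbb R^2$ that leaves $\zeta_j$ unchanged and replaces $\xi_j$ by

$$\{1+\mathsf s_j(\zeta_j)+\mathsf s_j(\zeta_j)^2\}\,\xi_j+\mathsf m_j(\zeta_j).$$

The backward proposal for the pair is

$$x_i=y_i-\gamma U'(y_i)+\delta z_i,\qquad z=\mathsf C_3\circ\mathsf C_2\circ\mathsf C_1(p),\qquad p\sim\mathcal N(0,I_2).\tag{6}$$

This is a correction of Cornish–Fisher type, realized by couplings. Sampling it and evaluating its density take $O(d)$ operations. The density is positive, so the convergence guarantees of Thin et al. (2020, Proposition 8) apply.

**Theorem 7.** *Assume H1. The proposal (6) is a cIT with two blocks. For small $\gamma$ it satisfies $\eta(Q_{-1})\le C(d\gamma^5+\gamma^3)^{1/2}$. In particular, $\eta(Q_{-1})\to0$ when $\gamma=O(d^{-1/4})$.*

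Some depth is needed. Call a law *conditionally Gaussian* if, in some order, each coordinate is Gaussian given the preceding ones. This covers all nondegenerate Gaussian laws, and the output of one affine coupling or one affine autoregressive layer.

**Proposition 8.** *Assume H1 and $U'''\not\equiv0$. If the tunings use only conditionally Gaussian backward proposals and $n_d=o(d^{1/3})$, then $X_{n_d,I}-X_{0,I}\to0$ in probability.*

### 3.3 Scaling limits of optimal samplers

Define two $\sigma$-periodic functions,

$$\lambda(\theta)=\sum_{k\in\mathbb Z}\varphi(\theta+k\sigma),\qquad a(\theta)=1-\frac{\max_{k\in\mathbb Z}\varphi(\theta+k\sigma)}{\lambda(\theta)} .$$

**Theorem 9.** *Assume H1 and fix $\rho\in(0,1)$ and $\ell,\ell'>0$. With each step size below, use a backward proposal such that $\eta(Q_{-1})\to0$, for instance $Q^\star$ or (6).*

*(i) Suppose that $(\ell/\ell')^2$ is irrational, and that each step size is chosen from $\{\ell d^{-1/4},\ell'd^{-1/4}\}$ by an independent fair coin. Then $X^d$ converges in law to $(Z_{ct})_{t\ge0}$, where $c=\{h(\ell)+h(\ell')\}/2$.*

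*(ii) Suppose that $\gamma=\ell d^{-1/4}$ at every iteration. Then, in every limit point $(Z\circ A,A)$, the clock can be represented as*

$$A_t=\ell\int_0^t a(\Theta_u)\,\mathrm du ,$$

*where $\Theta$ is a continuous stationary process on $\mathbb R/\sigma\mathbb Z$ with marginal density $\lambda$. We have $\mathbb EA_t=h(\ell)t$, but $A_t$ is nondegenerate for small $t>0$, and $Z\circ A$ is not a Markov process.*

Taking $\ell$ and $\ell'$ close to $\ell^\star$ in (i) shows that the constant $h^\star$ in (4) cannot be lowered. The theorem includes $\rho=1/2$, so the improved exponent comes from pairing two different proposals and does not require persistence of the direction.

The mechanism behind (ii) is as follows. Acceptance is governed by the statistic

$$S(x)=d^{-1/2}\|g\|^{-1}\sum_{i=1}^d g(x_i),$$

and each accepted move shifts $S$ by almost exactly $\pm\sigma$. Hence $S$ performs the guided walk of Gustafson (1998) on a lattice. The position of that lattice, $S$ modulo $\sigma$, evolves as slowly as the coordinates do.

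At $\ell^\star$, the function $a$ ranges between about $0.639$ and $0.674$. A single step size therefore already gives $A_t\ge0.98\,h^\star t$. We do not identify the law of $\Theta$ in general, but we can do so in the following case.

**Example 10** (Gaussian target). Let $U(x)=x^2/2$ and $Q_{-1}=Q^\star$, so that

$$Q_{-1}(y,\cdot)=\mathcal N\Bigl(\frac{1-\gamma}{1+\gamma^2}\,y,\ \frac{2\gamma}{1+\gamma^2}I_d\Bigr),\qquad\sigma=\frac{\ell^2}{\sqrt2}.$$

Then the whole sequence in (ii) converges, and $\Theta$ is the stationary diffusion on the circle with generator $f\mapsto2\ell\lambda^{-1}(\lambda af')'$.

## A Notation and standard facts

Positive constants $c,C$ may change from line to line, and never depend on $d$ or $\gamma$. Convergence in law is written $\Rightarrow$.

For densities $\nu,\nu'$, set $d_{\rm TV}=\frac12\int|\nu-\nu'|$ and $d_{\rm H}^2=\int(\sqrt\nu-\sqrt{\nu'})^2$. Then $\int\sqrt{\nu\nu'}=1-d_{\rm H}^2/2$ and $d_{\rm TV}\le d_{\rm H}$, and $d_{\rm H}^2$ is subadditive over products. The Cauchy–Schwarz inequality and the mean value theorem give

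$$|\nu(f)-\nu'(f)|^2\le2d_{\rm H}^2\,\{\nu(f^2)+\nu'(f^2)\},\qquad d_{\rm H}^2\le\int\log^2(\nu/\nu')\,(\nu+\nu').\tag{7}$$

Taylor's formula gives, for $t\in\mathbb R$ and $k\ge1$,

$$\Bigl|e^t-\sum_{j<k}t^j/j!\Bigr|\le|t|^k(1+e^t).\tag{8}$$

We also use the following classical results.

**Le Cam's first lemma.** If $\log(\mathrm d\nu_d'/\mathrm d\nu_d)\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ under $\nu_d$, then $\nu_d$ and $\nu_d'$ are mutually contiguous.

**Burkholder's inequality.** Martingale differences satisfy $\|\sum_kD_k\|_{L^4}^2\le C\sum_k\|D_k\|_{L^4}^2$.

**Diffusion approximation** (a case of Ethier & Kurtz, 1986, Theorem 7.4.1). Let $U'$ be Lipschitz. Let $Z^d$ be a Markov step process started from $\mu$, which jumps after deterministic waiting times $\gamma_{d,j}$ with $\sum_j\gamma_{d,j}=\infty$ and $\sup_j\gamma_{d,j}\to0$. Suppose that a jump from $y$ after a waiting time $\gamma$ has first, second and fourth moments

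$$-\gamma U'(y)+O(\gamma^2),\qquad2\gamma+O(\gamma^2),\qquad O(\gamma^2),\tag{9}$$

uniformly in $d,j$ and locally uniformly in $y$. Then $Z^d\Rightarrow Z$.

**Uniqueness** (Stroock & Varadhan, 1979, Theorem 7.2.1). A martingale problem on $\mathbb R$ is well posed if its drift is bounded and measurable and its diffusion coefficient is bounded, continuous and positive. Taking periodic coefficients gives the same statement on a circle.

## B Proofs of Section 2

### B.1 Proof of Proposition 2

Since $\pi_0(x)q_1(x,y)=\pi_0(y)r(y)q^\star(y,x)$,

$$\Gamma(x,y)=\pi_0(y)\min\{r(y)q^\star(y,x),\ q_{-1}(y,x)\}.\tag{10}$$

Therefore $\int\Gamma(x,y)\,\mathrm dx\le\pi_0(y)\{1\wedge r(y)\}$, with equality if $q_{-1}=q^\star$. Integrating in $y$ gives the first claim. The other claims follow from (10), the minimum being $1$-Lipschitz in each argument. ∎

### B.2 Proof of Theorem 3

We use superadditivity of relative entropy, as in the conditional limit theorem of Csiszár (1984).

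Let $r_k$ be the ratio $r$ at iteration $k$. By (10), at that iteration,

$$T_1\le K_k^{\otimes d},\qquad T_{-1}(y,\cdot)\le r_k(y)\,(K_k^\star)^{\otimes d}(y,\cdot).$$

A rejection leaves the position unchanged, and each direction is selected with probability at most one. Hence, given $\epsilon_{1:n}=e$, the path $X_{0:n}$ has a density with respect to $R_e^{\otimes d}$ that is at most

$$\mathbb P(\epsilon_{1:n}=e)^{-1}\prod_{k:\,e_k=-1}r_k(x_{k-1}).$$

Take logarithms and expectations. The entropy of $\epsilon_{1:n}$ is at most $n\log3$. Also $\log_+u\le u/\mathrm e$, and $\mathbb E\,r_k(X_{k-1})=1$ by stationarity. Thus

$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(X_{0:n}\mid\epsilon_{1:n})\,\|\,R_{\epsilon_{1:n}}^{\otimes d}\bigr)\le n(\log3+1/\mathrm e)\le3n/2 .$$

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals, which proves the theorem. ∎

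## C Proofs of Section 3

Let $K_\gamma$ be the one-dimensional Langevin proposal, $K^\star_\gamma$ its Bayes reversal, and $r_\gamma=\mu K_\gamma/\mu$. Under H1 we have $r(x)=\prod_ir_\gamma(x_i)$.

### C.1 Expansion of the Bayes reversal

Write $x=y-\gamma U'(y)+\delta z$, and let $\varphi_y$ be the density of $z$ when $x\sim K_\gamma^\star(y,\cdot)$. The symbol $O(\delta^k)$ denotes a quantity bounded by $C\delta^k(1+|y|+|z|)^C$ for all $y,z$ and all sufficiently small $\gamma$. The variable $z$ is dropped from this bound once it has been integrated out.

**Lemma 11.** *Under H1:*

*(a) $\log r_\gamma(y)=\gamma^2g(y)+O(\delta^5)$.*

*(b) $\log\{\varphi_y(z)/\varphi(z)\}=\psi_y(z)+O(\delta^5)$.*

*(c) For each integer $k\ge0$, $\int|z|^k\varphi_y=O(1)$ and $\int z^k\varphi_y=\int z^k(1+\psi_y)\varphi+O(\delta^5)$.*

*In particular, the jumps of both $K_\gamma$ and $K_\gamma^\star$ satisfy (9).*

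*Proof.* Put $u=x-y=\delta z-\delta^2U_1/2$. The logarithm of the one-dimensional MALA ratio for a move from $y$ to $x$ is

$$\Lambda=U(y)-U(x)+\frac u2\{U'(x)+U'(y)\}-\frac{\delta^2}{8}\{U'(x)^2-U'(y)^2\}.$$

By definition, $r_\gamma(y)=\int e^\Lambda\varphi\,\mathrm dz$ and $\varphi_y=e^\Lambda\varphi/r_\gamma(y)$. Taylor expansion at $y$ yields

$$\begin{aligned}\Lambda&=\frac{u^3U_3}{12}+\frac{u^4U_4}{24}-\frac{\delta^2}8\bigl\{2uU_1U_2+u^2(U_2^2+U_1U_3)\bigr\}+O(\delta^5)\\&=\psi_y(z)+\gamma^2g(y)+O(\delta^5).\end{aligned}\tag{11}$$

Since $U''$ is bounded, we also have $|\Lambda|\le C(u^2+\gamma^2U_1^2)$. For small $\gamma$ this gives

$$|\Lambda|\le z^2/8+C\gamma^2(1+y^2).\tag{12}$$

Suppose first that $|y|\le1/\gamma$. Then (12) gives $r_\gamma(y)\ge c$. Moreover, (8), (11), (12) and $\int\psi_y\varphi=0$ give $r_\gamma=1+\gamma^2g+O(\delta^5)$. Together these prove (a) in this range.

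If $|y|>1/\gamma$, then (12) gives $|\log r_\gamma(y)|\le C(1+y^2)$, and (a) holds because $1\le\gamma^3|y|^3$. Part (b) follows from (a) and (11).

By (12), $\varphi_y(z)\le\exp\{C(1+y^2)-3z^2/8\}$. This is at most $e^{-z^2/4}$ when $z^2\ge8C(1+y^2)$, which proves the first half of (c). The second half follows from (b) and (8), applied with $t=\log(\varphi_y/\varphi)$ and $k=2$. ∎

### C.2 Proof of Proposition 4

The moments of $\mu K_\gamma=r_\gamma\mu$ are bounded uniformly for $\gamma\le1$. Apply (8) with $t=\log r_\gamma$, and use $\mu(r_\gamma)=1$ and Lemma 11(a). We obtain

$$\mu(\log r_\gamma)=-\tfrac12\mu(\log^2r_\gamma)+O(\gamma^6)=-\tfrac12\gamma^4\|g\|^2+o(\gamma^4).$$

In particular $\mu(g)=0$. In the same way,

$$\mu K_\gamma g=\mu\bigl((r_\gamma-1)g\bigr)=\gamma^2\|g\|^2+o(\gamma^2).\tag{13}$$

Under $\pi_0$, the sum $\sum_i(\log r_\gamma-\gamma^2g)(x_i)$ has mean tending to $-\sigma^2/2$ and variance $O(d\gamma^5)=o(1)$. Therefore, under $\pi_0$,

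$$\log r=\sigma S-\sigma^2/2+o_{\mathbb P}(1),\qquad S\Rightarrow\mathcal N(0,1).\tag{14}$$

It follows that $\bar\alpha^\star=\pi_0(1\wedge r)\to2\Phi(-\sigma/2)$.

Now let $\gamma>0$ be arbitrary. Integration by parts gives $\int xU'(x)\,\mu(\mathrm dx)=1$. Hence the second moment of $\mu K_\gamma$ exceeds that of $\mu$ by exactly $\gamma^2\mu(U_1^2)$. The fourth moment of $\mu K_\gamma$ is at most $C(1+\gamma)^4$. By (7), $d_{\rm H}^2(\mu K_\gamma,\mu)\ge c(\gamma\wedge1)^4$. The second claim follows from

$$\bar\alpha^\star\le\pi_0(\sqrt r)=\{1-d_{\rm H}^2(\mu K_\gamma,\mu)/2\}^d.\qquad∎$$

### C.3 Proof of Proposition 5

In this proof constants depend only on $L$. For a vector field $u$, put $D^*u=u\cdot\nabla\mathcal U-\operatorname{div}u$, and let $H=\nabla^2\mathcal U$.

For smooth compactly supported $u$, integration by parts gives $\pi_0((D^*u)^2)=\pi_0(u^\top Hu+\operatorname{tr}((\nabla u)^2))$. By mollification and truncation, every $\mathrm C^1$ field satisfies

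$$\pi_0\bigl((D^*u)^2\bigr)\le\pi_0\bigl(L|u|^2+\|\nabla u\|_{\rm F}^2\bigr).\tag{15}$$

Applied to constant fields, this gives $\pi_0(|\nabla\mathcal U|^2)\le Ld$.

Let $X\sim\pi_0$ and $Y_t=X-t\nabla\mathcal U(X)+\sqrt2B_t$ for $t\le\gamma$. Take $f\in\mathrm C_c^\infty$ with $|f|\le1$. Itô's formula and one integration by parts in $X$ give

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(Y_t)=\mathbb E[\Delta f(Y_t)-\nabla\mathcal U(X)\cdot\nabla f(Y_t)]=t\,\mathbb E\operatorname{tr}\{H(X)\nabla^2f(Y_t)\}.$$

Let $J=(I_d-tH)^{-1}$. Then $(\nabla f)(Y_t)=J\nabla_X\{f(Y_t)\}$ and $\partial_l(HJ)=J(\partial_lH)J$. Two more integrations by parts turn the last expression into $t\,\mathbb E[f(Y_t)D^*u(X)]$, where

$$u=J^2(H\nabla\mathcal U-\beta),\qquad\beta_i=\sum_{j,k}J_{jk}\,\partial_{ijk}\mathcal U .$$

The symmetric matrices $H$ and $J$ have absolute row sums at most $L$ and $2$, and $\partial_lJ=tJ(\partial_lH)J$. The hypothesis therefore gives

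$$|\beta_i|\le C,\qquad\sum_{j,k}|\partial_lJ_{jk}|\le C,\qquad\sum_i|\partial_l\beta_i|\le C .$$

Hence $|\beta|^2+\|\nabla\beta\|_{\rm F}^2\le Cd$. By Cauchy–Schwarz, we also have $\sum_l|(\partial_lH)w|^2\le L^2|w|^2$ for every vector $w$. The product rule now yields

$$|u|^2+\|\nabla u\|_{\rm F}^2\le C(d+|\nabla\mathcal U|^2).$$

By (15), $|\frac{\mathrm d}{\mathrm dt}\mathbb Ef(Y_t)|\le Ct\sqrt d$. Integrating over $[0,\gamma]$ and taking the supremum over $f$ gives $d_{\rm TV}(\pi_0Q_1,\pi_0)\le C\gamma^2\sqrt d$. Proposition 2 concludes the proof. ∎

### C.4 Proof of Theorem 6

By Propositions 2 and 4, the probability that a move with $\gamma_k>d^{-1/5}$ is accepted during the first $d$ iterations is at most $d\exp(-cd^{1/5})$. We discard this event, and may thus omit such steps from $A^d$.

**Lemma 12.** *Define $(X^d,A^d)$ as in (3), with $d^{1/4}$ replaced by any $n_d=o(d)$. If $A^d\Rightarrow A$ and $A$ is continuous, then $(X^d,A^d)\Rightarrow(Z\circ A,A)$ with $Z$ independent of $A$.*

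*Proof.* Fix a horizon $T$ and let $n=\lfloor Tn_d\rfloor$. Apply Theorem 3 conditionally on the tuning, followed by Pinsker's inequality. At a total variation cost $O(\sqrt{n/d})$, we may assume that coordinate $I$ has law $R_{\epsilon_{1:n}}$ given the tuning and $\epsilon_{1:n}$.

Delete the identity steps from this chain, and continue it indefinitely with the kernel $K_{1/d}$. Let $Z^d$ be the step process that performs each remaining move after a waiting time equal to its step size. Then $X^d=Z^d\circ A^d$ on $[0,T]$.

Given the tuning and $\epsilon_{1:n}$, the waiting times are deterministic and at most $d^{-1/5}$, and (9) holds by Lemma 11. The conditional law of $Z^d$ therefore converges to the law of $Z$ along *every* sequence of values of the conditioning variables. The convergence is thus uniform in those values.

Since $A^d$ on $[0,T]$ is a function of the conditioning variables, $(Z^d,A^d)\Rightarrow(Z,A)$ with independent components. The lemma follows because composition is continuous at pairs of continuous paths. ∎

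We now prove tightness of $A^d$. Fix $M>0$. The steps with $\gamma_k\le Md^{-1/4}$ contribute at most $M(t-s+d^{-1/4})$ on an interval $[s,t]$. By Proposition 4, the remaining steps contribute on $[0,T]$ an amount with mean at most

$$T\sup_{\ell\ge M}\ell e^{-c\ell^4},$$

which tends to zero as $M\to\infty$. Hence $A^d$ is tight with continuous limit points, and Lemma 12 applies along subsequences.

The two parts of Proposition 4 give $\limsup_d\sup_{\gamma\le1}d^{1/4}\gamma\bar\alpha^\star\le h^\star$. By Proposition 2 and Fatou's lemma, $\mathbb EA_t\le h^\star t$.

Finally, let $c_f(t)=\mathrm{Cov}(f(Z_0),f(Z_t))$. As $Z$ is reversible, the spectral theorem shows that $c_f$ is convex and nonincreasing. For bounded continuous $f$, the covariance in (4) tends along a convergent subsequence to

$$\mathbb E\,c_f(A_t)\ge c_f(\mathbb EA_t)\ge c_f(h^\star t).$$

All one-time marginals equal $\mu$, so the inequality extends to $f\in L^2(\mu)$ by density. ∎

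### C.5 Proof of Theorem 7

*The decomposition (5).* Let $\mathrm{He}_k$ be the monic Hermite polynomials. For $i\in\{1,2\}$ and $i+k\le4$, the polynomial $\mathrm{He}_i(\xi_j)\mathrm{He}_k(\zeta_j)$ has the form allowed on the right of (5). It has Gaussian mean zero and leading form $\xi_j^i\zeta_j^k$.

For $j\in\{1,3\}$, these leading forms include every monomial of degree $1$ to $4$ except $z_1^3,z_2^3,z_1^4,z_2^4$. Modulo mixed monomials, the forms $\xi_2\zeta_2^2$, $\xi_2^2\zeta_2$, $\xi_2\zeta_2^3$, $\xi_2^2\zeta_2^2$ are nonzero multiples of

$$z_2^3-z_1^3,\qquad z_2^3+z_1^3,\qquad z_2^4-z_1^4,\qquad z_2^4+z_1^4 .$$

We can therefore eliminate, by a fixed linear rule, the terms of degree $4$, $3$, $2$ and $1$ from the left side of (5). What remains is a constant with Gaussian mean zero, so it vanishes.

*Two blocks.* Each part of the cIT holds one entry from each pair. Starting from $(p_1,p_2)$, apply four couplings:

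1. Apply $\mathsf C_1$ to the first entry and store $\zeta_2$ there.
2. Given $\zeta_2$, convert the second entry to $\xi_2=\sqrt2z_2-\zeta_2$, apply $\mathsf C_2$, and store the new $z_2=(\xi_2+\zeta_2)/\sqrt2$.
3. Given $z_2$, convert the first entry to $z_1=\sqrt2\zeta_2-z_2$ and store $x_1$.
4. Given $x_1$, apply $\mathsf C_3$ to the second entry and store $x_2$.

Each operation is affine and increasing in the entry that it changes.

*The error.* The coefficients of $\mathsf m_j,\mathsf s_j$ are $O(\delta^3)$, and $1+s+s^2\ge3/4$ for all real $s$. Inverting the maps $\mathsf C_j$ one at a time shows that $p$ and the intermediate points all equal $z+O(\delta^3)$. Moreover, $|\log(1+s+s^2)-s|\le Cs^2$ on $\mathbb R$.

For $\mathsf C_j$, the increase of half the squared norm, minus the logarithm of the Jacobian, is therefore

$$\xi_j\mathsf m_j(\zeta_j)+(\xi_j^2-1)\mathsf s_j(\zeta_j)+O(\delta^6),$$

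where $(\xi_j,\zeta_j)$ may be evaluated at the final point $z$. By (5) and the change of variables formula, the density $\tilde\varphi$ of $z$ satisfies

$$\log\frac{\tilde\varphi(z)}{\varphi(z_1)\varphi(z_2)}=\psi_{y_1}(z_1)+\psi_{y_2}(z_2)+O(\delta^6).$$

Lemma 11(b) gives $\log\{\tilde\varphi/(\varphi_{y_1}\otimes\varphi_{y_2})\}=O(\delta^5)$. Every moment of $\tilde\varphi$ is $O(1)$, since $z$ is a polynomial in $p$ with coefficients $O(1)$. By (7) and Lemma 11(c),

$$d_{\rm H}^2(\tilde\varphi,\varphi_{y_1}\otimes\varphi_{y_2})=O(\delta^{10}).$$

For an unpaired coordinate, the same argument gives $d_{\rm H}^2(\varphi,\varphi_y)=O(\delta^6)$. Summing and integrating against $\pi_0$ yields $\eta^2\le C(d\gamma^5+\gamma^3)$. ∎

### C.6 Proof of Proposition 8

Choose a compact interval $\mathsf J$ of positive length on which $U'''$ does not vanish, and let $\gamma$ be small. By Lemma 11(c), the third central moment of $\varphi_y$ is $\delta^3U'''(y)/2+O(\delta^4)$.

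Let $y\in\mathsf J$ and let $\nu$ be Gaussian with $d_{\rm H}(\varphi_y,\nu)\le\delta^3$. Then $d_{\rm H}(\varphi,\nu)\le C\delta^3$, so the mean and variance of $\nu$ are bounded. By (7), the first three moments of $\varphi_y$ and $\nu$ differ by at most $Cd_{\rm H}(\varphi_y,\nu)$. The third central moment of $\nu$ is zero, so $d_{\rm H}(\varphi_y,\nu)\ge c\delta^3$. Thus, for all $y$ and all Gaussian $\nu$,

$$\int\sqrt{\varphi_y\nu}\le\omega(y):=1-c\gamma^3\mathbf 1_{\mathsf J}(y).$$

Integrating out the coordinates of a conditionally Gaussian law from last to first gives $\int\sqrt{q^\star(y,x)q_{-1}(y,x)}\,\mathrm dx\le\prod_i\omega(y_i)$. By (10) and Cauchy–Schwarz,

$$\bar\alpha\le\mu(\sqrt{r_\gamma}\,\omega)^d\le\mu(\omega^2)^{d/2}\le e^{-cd\gamma^3}.$$

Hence $\gamma\bar\alpha\le Cd^{-1/3}$ for $\gamma\le d^{-1/5}$ and large $d$. For $n_d=o(d^{1/3})$, Lemma 12 applies with $A=0$. ∎

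### C.7 Proof of Theorem 9

We need two lemmas. Put $S_k=S(X_k)$ and $\ell_k=d^{1/4}\gamma_k$.

Let $X\sim\pi_0$ and $Y\sim Q_1(X,\cdot)$ with $\gamma=\ell d^{-1/4}$. The increment $S(Y)-S(X)$ is $d^{-1/2}$ times a sum of $d$ i.i.d. terms, each with fourth moment $O(\gamma^2)$. Together with (13), this gives

$$\sigma_d:=\mathbb E[S(Y)-S(X)]\to\sigma,\qquad\mathbb E|S(Y)-S(X)-\sigma_d|^4\le C\gamma^2 .\tag{16}$$

By the *guided walk* we mean the stationary lifted chain on $\mathbb R\times\{-1,1\}$ with target $\varphi$ that proposes $s+w\sigma$ in direction $w$, and accepts with probability

$$\alpha_w(s)=1\wedge\frac{\varphi(s+w\sigma)}{\varphi(s)} .$$

In case (i), a fair coin chooses between $\sigma$ and $\sigma'=\ell'^2\|g\|$ at each iteration.

**Lemma 13.** *For each $m$, the variables $(S_k,V_k,W_k,\epsilon_{k+1},\ell_{k+1})_{k\le m}$ converge jointly in law to those of the guided walk.*

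*Proof.* By Proposition 2 and stationarity, replacing $Q_{-1}$ by $Q^\star$ changes their law by $o(1)$ in total variation. So let $Q_{-1}=Q^\star$.

The forward law $\pi_0(\mathrm dx)Q_1(x,\mathrm dy)$ has density $r(y)$ with respect to the backward law $\pi_0(\mathrm dy)Q^\star(y,\mathrm dx)$. By (14) and Le Cam's lemma, these laws are mutually contiguous. Hence (14) and (16) give, under both,

$$S(y)-S(x)=\sigma+o_{\mathbb P}(1),\qquad\log r(y)=\sigma S(y)-\sigma^2/2+o_{\mathbb P}(1).$$

By Proposition 2, a proposal in direction $w$ from a stationary state shifts $S$ by $w\sigma+o_{\mathbb P}(1)$ and is accepted with probability $\alpha_w(S)+o_{\mathbb P}(1)$.

Run a guided walk from $(S_0,V_0)$ using the same coins and the same uniform acceptance variables. By induction on $k\le m$, the two chains make the same decisions with probability tending to one, and their $S$-values differ by $o_{\mathbb P}(1)$. Since $S_0\Rightarrow\mathcal N(0,1)$, the lemma follows. ∎

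The next lemma adapts the forward–backward martingale decomposition of Lyons & Zheng (1988).

**Lemma 14.** *For any stationary homogeneous lifted chain with $\rho<1$ and any bounded measurable $F$,*

$$\|F(X_n)-F(X_0)\|_{L^4}\le\frac{C\sqrt n}{1-\rho}\,\|F(X_1)-F(X_0)\|_{L^4}.$$

*Proof.* Let $\Delta_k=F(X_{k+1})-F(X_k)$, and write

$$b(x,v)=\int T_v(x,\mathrm dy)\{F(y)-F(x)\}=b_0(x)+v\,b_1(x).$$

Jensen's inequality gives $\|b_1\|_{L^4}\le\|b\|_{L^4}\le\|\Delta_0\|_{L^4}$.

The sequence $(X_0,V_0),(X_0,W_0),(X_1,V_1),\dots$ is Markov, and all its marginals equal $\pi$. Consider it in reversed time. Given $(X_k,W_k)$, we have $V_k=W_k$ with probability $\rho$. Given $(X_{k+1},V_{k+1})=(y,v)$, the definition of $\Gamma$ shows that $X_k$ has law $T_{-v}(y,\cdot)$, completed by an atom at $y$. Now

$$\begin{aligned}2\sum_{k<n}\Delta_k={}&\sum_{k<n}\{\Delta_k-b(X_k,W_k)\}+\sum_{k<n}\{\Delta_k+b(X_{k+1},-V_{k+1})\}\\&+b(X_0,W_0)-b(X_n,-V_n)+\sum_{k=1}^{n-1}b_1(X_k)(W_k+V_k).\end{aligned}$$

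The first sum on the right consists of forward martingale differences, and the second of backward ones. With $\kappa=2\rho-1$,

$$(1-\kappa)(W_k+V_k)=(W_k-\kappa V_k)+(V_k-\kappa W_k).$$

This splits the last sum into a forward and a backward martingale as well. Burkholder's inequality, applied to the four martingales, proves the lemma. ∎

*Averaging principle.* For each $d$, let $(\chi^d_k)_k$ be a stationary sequence, with $\sup_d\|\chi_1^d\|_{L^2}<\infty$. Suppose that its finite-dimensional laws converge to those of $(\chi_k)_k$, and that $m^{-1}\sum_{k\le m}\chi_k\to0$ in $L^1$. Then

$$n_d^{-1}\sum_{k\le n_d}\chi_k^d\to0\quad\text{in }L^1,\text{ whenever }n_d\to\infty.\tag{17}$$

To see this, split the sum into blocks of length $m$ and use the triangle inequality. Then let $d\to\infty$, followed by $m\to\infty$.

*Proof of (i).* The guided walk is ergodic. Indeed, since $\rho\in(0,1)$, the indicator $u$ of an invariant set satisfies

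$$u(s,v)=u(s+\sigma,1)=u(s+\sigma',1)$$

for almost every $s$ and both $v$. It is thus independent of $v$ and has two incommensurable periods, so it is almost everywhere constant.

For the guided walk, $\ell_k|\epsilon_k|$ has mean $c$, because $\int\varphi(s)\wedge\varphi(s+\sigma)\,\mathrm ds=2\Phi(-\sigma/2)$. Lemma 13, the ergodic theorem and (17) give $A^d_t\to ct$ in probability. Theorem 6 concludes the proof.

*Proof of (ii).* The guided walk now conserves $\theta=s$ modulo $\sigma$. Given $\theta$, it is irreducible on $(\theta+\sigma\mathbb Z)\times\{-1,1\}$, with invariant probability $\varphi(s)/\{2\lambda(\theta)\}$. As $\varphi$ is unimodal, its acceptance rate is

$$\frac1{\lambda(\theta)}\sum_{s\in\theta+\sigma\mathbb Z}\varphi(s)\wedge\varphi(s+\sigma)=a(\theta).$$

Apply (17) to $|\epsilon_{k+1}|-a(S_k)$. This gives

$$A_t^d-\gamma\sum_{k<td^{1/4}}a(S_k)\to0\quad\text{in }L^1.\tag{18}$$

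Let $F(x)$ be the point of the unit circle that represents $S(x)/\sigma_d$ modulo $1$. Since $\Gamma(x,y)\le\pi_0(x)q_1(x,y)$, (16) gives

$$\mathbb E|F(X_1)-F(X_0)|^4=\iint\Gamma(x,y)|F(y)-F(x)|^4\,\mathrm dx\,\mathrm dy\le C\gamma^2 .$$

By Lemma 14, $\mathbb E|F(X_n)-F(X_0)|^4\le C(n\gamma)^2$ for all $n$. Kolmogorov's criterion shows that $t\mapsto F(X_{\lfloor td^{1/4}\rfloor})$ is tight, with continuous stationary limit points.

Identify such a limit with a process $\Theta$ on $\mathbb R/\sigma\mathbb Z$. By (14), its marginal density is $\lambda$. The function $a$ is uniformly continuous and $\sigma_d\to\sigma$, so $a(S_k)$ may be replaced by $a(\sigma S_k/\sigma_d)$ in (18). Passing to the limit gives $A_t=\ell\int_0^ta(\Theta_u)\,\mathrm du$, whose mean is $h(\ell)t$.

For $|\theta|\le\sigma/2$,

$$\frac1{1-a(\theta)}=\sum_{k\in\mathbb Z}e^{-k^2\sigma^2/2}\cosh(k\sigma\theta),$$

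which is strictly increasing in $|\theta|$. Since $A_t/t\to\ell a(\Theta_0)$ boundedly as $t\downarrow0$, the variable $A_t$ is nondegenerate for small $t>0$.

Suppose finally that $Z\circ A$ were Markov. Its quadratic variation is $2A$. So $A$ is adapted to its completed filtration, and $A_{t+u}-A_t$ is a function of its path after time $t$. The conditional mean of this increment given the past would then equal its conditional mean given $Z_{A_t}$. The latter is constant, because stationarity of $Z$ makes $Z_{A_t}$ independent of $A$.

The increments of $A$ would thus be uncorrelated. As $A$ is $\ell$-Lipschitz, this gives $\mathrm{Var}(A_t)\le\ell^2t^2/m$ for every $m$, which contradicts nondegeneracy. ∎

### C.8 Proof of Example 10

Here $S(x)=(|x|^2-d)/\sqrt{2d}$ and $\sigma_d=\sigma$. Since $\pi_0Q_1=\mathcal N(0,(1+\gamma^2)I_d)$,

$$|\log r-\sigma S+\sigma^2/2|\le C\gamma^2(1+|S|).$$

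Let $Y$ be a proposal from $X\sim\pi_0$ in direction $w$. Put $s=S(X)$ and $D=S(Y)-s-w\sigma$. Computing Gaussian moments gives $\mathbb ED^4=O(\gamma^2)$ and, up to $o(\gamma)$ in $L^1$,

$$\mathbb E[D\mid X]=-2\gamma\,(s-\sigma\mathbf 1_{\{w=-1\}}),\qquad\mathbb E[D^2\mid X]=4\gamma .$$

Up to $O(\gamma^2)$ in $L^2$, the acceptance probability is $\alpha_1(s+D)$ if $w=1$, and $\alpha_{-1}(s)$ if $w=-1$. The function $\alpha_1$ is Lipschitz and has a bounded second derivative away from $-\sigma/2$. Also $\mathbb P(|s+\sigma/2|\le|D|)\to0$.

For smooth $\sigma$-periodic $f$, Taylor expansion therefore gives

$$\mathbb E[f(S_{k+1})-f(S_k)\mid X_k,W_k]=\gamma\,G(S_k,W_k)+o(\gamma)\quad\text{in }L^1,$$

where

$$G(s,1)=2\alpha_1(f''-sf')+4\alpha_1'f',\qquad G(s,-1)=2\alpha_{-1}\{f''-(s-\sigma)f'\}.$$

Put $j(s)=\varphi(s)\alpha_1(s)=\varphi(s+\sigma)\alpha_{-1}(s+\sigma)$, so that $j'=\varphi\alpha_1'-sj$. The mean of $G$ under the invariant law of the guided walk on the lattice $\theta+\sigma\mathbb Z$ is

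$$\bar G(\theta)=\frac2{\lambda(\theta)}\sum_{s\in\theta+\sigma\mathbb Z}(jf''+j'f')(s)=\frac{2(\lambda af')'(\theta)}{\lambda(\theta)} .$$

The function $G$ is piecewise continuous with linear growth, and $\bar G$ is bounded and continuous except at one point of the circle. Hence (17) applies to $G(S_k,W_k)-\bar G(S_k)$.

Since each $\Theta_u$ has a density, we may pass to the limit. For every limit point, $f(\Theta_t)-\ell\int_0^t\bar G(\Theta_u)\,\mathrm du$ is then a martingale. This martingale problem is well posed by Appendix A, and its initial law is $\lambda$. The limit point is therefore unique. ∎
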